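# Stochastic Complexity of Non-Regular Learning Machines on Ergodic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe's formula $\lambda\log n-(m-1)\log\log n+O(1)$ for the stochastic complexity assumes independent samples and a log loss that is analytic uniformly in the sample point. We remove both assumptions. For stationary ergodic data and a pointwise analytic machine whose derivatives satisfy a moment condition, we prove that the random remainder converges in law. We also determine its almost sure behavior: divided by $\log\log n$, it has lower limit $-1$ and upper limit $0$. The formula holds in expectation when the inputs mix at the rate $O(1/\log n)$, and this rate cannot be weakened. Under faster mixing and stronger moment conditions, the generalization error is $\lambda/n+o(1/n)$.

## 1 Introduction

Layered networks, mixtures and overfitted time series models have true parameter sets with singularities. Watanabe [15] found that the stochastic complexity of a singular machine obeys

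$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{1}$$

His theorem assumes independent samples, which excludes learning from one time series. It also assumes a uniform lower bound on the convergence radii of the log loss. This excludes tanh networks with Gaussian inputs, whose Kullback distance need not even be analytic.

We work in the following setting. The input-output pairs $(X_t,Y_t)_{t\in\mathbb Z}$ form a stationary ergodic process in standard Borel spaces. Let $E_{t-1}$ denote conditional expectation given $X_t$ and all earlier pairs. A learning machine is a conditional density $p(y|x,w)$ with a prior density $\varphi$ on $W\subset\mathbb R^d$. Given $X_t$ and all earlier pairs, $Y_t$ has density $q(y|X_t)=p(y|X_t,w^*)$, where $w^*\in W$.

The input may be exogenous, a window of past outputs, or the entire past. A constant input gives the setting of [15]. Put

$$r(x,y,w)=\frac{p(y|x,w)}{q(y|x)},\qquad H(w)=-E\log r(X_1,Y_1,w),\qquad W_0=\{w\in W;\ H(w)=0\}.$$

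A subscript $t$ on a function of $(x,y)$ means evaluation at $(X_t,Y_t)$. The normalized marginal likelihood, the *stochastic complexity* and the *generalization error* are

$$Z_n=\int_W\prod_{t=1}^n r_t(w)\,\varphi(w)dw,\qquad F(n)=-E\log Z_n,\qquad K(n)=F(n+1)-F(n).\tag{2}$$

The closest earlier result is in Watanabe's book [16, Ch. 6]. It gives convergence of the remainder in law, convergence of its mean, and $nK(n)\to\lambda$. It assumes independent samples and a log loss with an $L^s$-valued holomorphic extension. Later work treats unrealizable distributions [17], finite-sample bounds [2][14] and reinforcement learning [7]. Pathwise fluctuations of order $\log\log n$ are known for maximum likelihood in mixtures [9]. To our knowledge, (1) has not been established for general ergodic data or under pointwise analyticity, and the almost sure law below is new for singular machines even with independent samples.

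We use three earlier ideas: Watanabe's standard form of the likelihood [16], the description of $\lambda$ by an ideal [11], and the control of marginal likelihoods by tests [12].

## 2 Main Results

We make three assumptions.

**(B.1)** $W$ is a compact subset of a connected open set $W'$, and $W_0\ne W$. It is a finite union of sets defined by finitely many analytic inequalities on $W'$. The prior is the restriction to $W$ of a $C^\infty$ function. For some $L$, it gives mass at least $\epsilon^L$ to the $\epsilon$-ball around $w^*$ for all small $\epsilon$.

**(B.2)** $p(y|x,w)$ is measurable, and is real analytic in $w\in W'$ for each $(x,y)$. For $w\in W$ it is a positive probability density in $y$.

**(B.3)** There is a neighborhood $V$ of $W_0$ in $W$ such that, for one of the two choices

$$(g,S)=\Big(\log r,\ \sup_{w\in V}r\Big)\quad\text{or}\quad(g,S)=\Big(r-1,\ 1+\sup_{w\in V}\log\frac1r\Big),$$

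the variable $S\sup_{w\in V}|\partial_w^\beta g|^2$, evaluated at $(X_1,Y_1)$, is integrable for every multi-index $\beta$.

Let $\alpha(n)$ be the strong mixing coefficient of the inputs, that is, the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t;t\le0)$ and $B\in\sigma(X_t;t\ge n)$. Put $\bar\alpha_n=(1+\sum_{j=1}^{n-1}\alpha(j))/n$. Throughout, $n\ge3$.

**Theorem 1** *Assume (B.1), (B.2) and (B.3). There are a rational number $\lambda>0$ and an integer $1\le m\le d$ such that*

$$R_n=-\log Z_n-\lambda\log n+(m-1)\log\log n$$

*has the following properties.*

*(a) $R_n$ converges in law to a finite random variable $R$.*

*(b) Almost surely,*

$$\liminf_{n\to\infty}\frac{R_n}{\log\log n}=-1,\qquad\limsup_{n\to\infty}\frac{R_n}{\log\log n}=0.$$

*(c) $E|R_n|=o(\log n)$, and*

$$E|R_n|\le C(1+\bar\alpha_n\log n).\tag{3}$$

*In particular, (1) holds if $\alpha(n)=O(1/\log n)$. If $\alpha(n)=o(1/\log n)$, the remainder in (1) converges to $ER$.*

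*(d) Suppose also that $V=W$, that the variables in (B.3) are square integrable, and that $\sum n\alpha(n)<\infty$. Then $nK(n)\to\lambda$.*

**Remarks.** (1) Parts (a) and (b) require no mixing.

(2) By Cauchy's estimates, the holomorphic extension and envelope conditions of [16, Ch. 6] imply the first form of (B.3). The second form allows mixtures with vanishing weights.

(3) By (b), a single infinite sample path determines both $\lambda$ and $m$.

The constants are still given by an analytic function, although $H$ need not be one.

**Theorem 2** *Assume (B.1) and (B.2). There are finitely many measurable sets $A_1,\dots,A_N$ such that*

$$f(w)=\big(E[1_{A_i}(X_1,Y_1)(r_1(w)-1)]\big)_{i\le N}$$

*is analytic near $W$ and has the following properties.*

*(a) The prior mass of $\{|f|^2\le t\}$ has exact order $t^\lambda(\log\frac1t)^{m-1}$ as $t\to0$, where $\lambda,m$ are the constants used in Theorem 1. For a given machine, prior and $w^*$, they depend only on the null sets of the law of $X_1$.*

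*(b) Even without (B.3), $F(n)\ge\lambda\log n-(m-1)\log\log n-C(1+\bar\alpha_n\log n)$.*

*(c) Under (B.3), $\int_{H<1}H^z\varphi\,dw\asymp(z+\lambda)^{-m}$ as $z\downarrow-\lambda$. Hence $\lambda,m$ agree with the constants of [15] when $H$ is analytic.*

The mixing rate is optimal, and no fixed number of derivatives suffices in (B.3).

**Theorem 3** *(a) Let $1\ge\gamma_n\downarrow0$ and $\sup_n\gamma_n\log n=\infty$. There is an example satisfying (B.1)–(B.3) and $\alpha(n)\le\gamma_n$ in which (1) fails for every choice of constants.*

*(b) For each $j\ge1$ there is an example with independent samples, satisfying (B.1), (B.2), and (B.3) for $|\beta|\le j$, in which $F(n)/\log n$ has an irrational limit.*

The log loss in (b) is entire in $w$. Thus an integrability assumption is needed even when the convergence radii are infinite.

## 3 Mathematical Structure

This section proves Theorem 1 from the following lemma, which is proved in Section 4.

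**Lemma 1** *Assume (B.1) and (B.2). There are sets $A_1,\dots,A_N$ for which $f$ is analytic near $W$, a finite disjoint union $M$ of cubes $[0,1]^d$, an analytic map $\pi:M\to W$, and a smooth density $\omega\ge0$ on $M$ whose image under $\pi$ is $\varphi\,dw$. On each cube there is a monomial $\kappa(u)=u_1^{k_1}\cdots u_d^{k_d}$ such that:*

*(i) For almost every $(x,y)$, $r(x,y,\pi(u))-1=\kappa(u)a(x,y,u)$, with $a$ smooth in $u$. Both $a$ and $\nabla_ua$ are bounded on $(\bigcup A_i)\times M$.*

*(ii) The vector $e(u)=(E[1_{A_i}a(\cdot,u)])_{i\le N}$ vanishes nowhere on $M$.*

*Given a neighborhood $V$ of $W_0$ in $W$, we can arrange that every cube with $\kappa\not\equiv1$ is mapped into $V$.*

We first define $\lambda$ and $m$. For smooth $\psi$, the integral $I_\tau(\psi)=\int_Me^{-\tau\kappa^2}\psi\,\omega\,du$ has an asymptotic expansion as $\tau\to\infty$ in the functions $\tau^{-\lambda'}(\log\tau)^{m'-1}$. Here $\lambda'$ runs through finitely many arithmetic progressions of positive rationals and $1\le m'\le d$ [1, Ch. 7][16, Ch. 4].

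By Lemma 1, $\kappa\asymp|f\circ\pi|$. Since $|f(w)|\le C|w-w^*|$, (B.1) gives $I_\tau(1)\ge c\tau^{-L/2}$. So $I_\tau(1)$ has a first nonzero term, proportional to

$$v_\tau=\tau^{-\lambda}(\log\tau)^{m-1}.$$

With these constants, $R_n=-\log(Z_n/v_n)$.

The ratio $I_\tau(\psi)/v_\tau$ is bounded by $C\|\psi\|_\infty$, so the expansion shows that it converges. Its limit is $\int\psi\,d\mu$ for a finite nonzero measure $\mu$ on $\{\kappa=0\}$. Let $\mu_\tau$ be the image of $v_\tau^{-1}\omega\,du$ under $u\mapsto(u,s)$, where $s=\sqrt\tau\kappa(u)$. Put

$$d\mu_\infty=d\mu(u)\,\frac{2s^{2\lambda-1}}{\Gamma(\lambda)}\,ds.$$

Since $v_{c\tau}/v_\tau\to c^{-\lambda}$, we have

$$\int\Phi\,d\mu_\tau\to\int\Phi\,d\mu_\infty\tag{4}$$

for $\Phi=\psi(u)e^{-cs^2}$ with $c>0$. By the Stone–Weierstrass theorem on $M\times[0,\infty]$, (4) extends to every continuous $\Phi$ with $|\Phi|\le Ce^{-cs^2}$. In particular,

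$$\int_{\tau\kappa^2\le1}\omega\,du\asymp v_\tau,\qquad\liminf_{\tau\to\infty}\mu_\tau(O)\ge\mu_\infty(O)\quad\text{for open }O.\tag{5}$$

### 3.1 Upper bound and martingale decomposition

Assume (B.3), and let $M_0$ be the union of the cubes mapped into $V$. By Lemma 1, $g\circ\pi=\kappa\tilde a$, where $\tilde a=a\,g/(r-1)$. The factor $g/(r-1)$ is a smooth positive function of $r>0$. The division estimate (14) of Section 4 and the chain rule give $E[S\|\tilde a\|^2_{C^j(M_0)}]<\infty$ for every $j$. Note that $S\ge1$.

Hence $D_t=\tilde a_t-E_{t-1}\tilde a_t$ is a stationary ergodic, square integrable martingale difference sequence in the $L^2$ Sobolev space $\mathbb H$ of order $d+1$ on $M_0$. This Hilbert space embeds continuously in $C^1(M_0)$.

The function $\chi=(r-1-\log r)/g^2$ is continuous and positive in $r>0$. It equals $1/2$ at $r=1$, and $\chi\le CS$ on $V$. Define

$$b_t=E_{t-1}[\tilde a_t^2\chi_t]\quad\text{if }g=\log r,\qquad b_t=\tilde a_t^2\chi_t\quad\text{if }g=r-1.$$

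Since $E_{t-1}r_t=1$, the conditional mean $E_{t-1}\tilde a_t$ is $-\kappa b_t$ in the first case and $0$ in the second. In both cases,

$$\log r_t(\pi(u))=-\kappa(u)^2b_t(u)+\kappa(u)D_t(u).\tag{6}$$

By dominated convergence, $b_t$ is continuous and $E\|b_1\|_\infty<\infty$. The mean $b=Eb_1$ is positive on $M_0$ by Lemma 1(ii). Where $\kappa=0$ we have $r=1$ and $D_t=\tilde a_t$, so

$$\sigma(u)^2:=ED_1(u)^2=2b(u)\qquad(\kappa(u)=0).\tag{7}$$

Put $\bar b_n=n^{-1}\sum_{t=1}^nb_t$ and $\xi_n=n^{-1/2}\sum_{t=1}^nD_t$. The ergodic theorem in $C(M_0)$ shows that $\bar b_n\to b$ uniformly, almost surely. Let $Z_n'$ be the contribution of $M\setminus M_0$ to $Z_n$. Then (6) gives

$$\frac{Z_n-Z_n'}{v_n}=\int_{M_0\times[0,\infty)}\exp\{-s^2\bar b_n(u)+s\xi_n(u)\}\,d\mu_n.\tag{8}$$

Restricting to $s\le1$ and using (5), we obtain

$$R_n^+\le C+\|\bar b_n\|_\infty+\|\xi_n\|_\infty.\tag{9}$$

The second term is bounded by an average of identically distributed integrable variables. The third is bounded in $L^2$, because $E\|\xi_n\|_{\mathbb H}^2=E\|D_1\|_{\mathbb H}^2$. Thus $R_n^+$ is uniformly integrable.

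### 3.2 Lower bound

This subsection does not use (B.3). Define

$$\eta_t=(1_{A_i}(X_t,Y_t))_{i\le N},\qquad T_n=\frac1{\sqrt n}\sum_{t=1}^n(\eta_t-E_{t-1}\eta_t),\qquad e_t(u)=E_{t-1}[\eta_ta_t(u)].$$

The vector $e_t(u)$ is a function of $X_t$ with mean $e(u)$. It is bounded and Lipschitz in $u$, with deterministic constants. Let $\bar e_n$ be its average over $1\le t\le n$, let $c_0=\min_M|e|/2$, and set

$$G_n=\{|\bar e_n(u)|\ge c_0\text{ for all }u\in M\}.$$

The event $G_n$ occurs whenever $|\bar e_n-e|\le c_0/2$ on a fixed, sufficiently fine finite subset of $M$. By the ergodic theorem, it almost surely occurs for all large $n$. Functions of $X_0$ and $X_j$ bounded by one have covariance at most $4\alpha(j)$, so Chebyshev's inequality also applies. Therefore

$$P(G_n^c)\to0,\qquad P(G_n^c)\le C\bar\alpha_n.\tag{10}$$

Fix $u$, and let $P_u$ be the probability with density $L_n(u)=\prod_{t=1}^nr_t(\pi(u))$ with respect to $P$. Under $P_u$, the conditional mean of $\eta_t$ is $E_{t-1}\eta_t+\kappa(u)e_t(u)$. Hence

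$$U=T_n-\sqrt n\,\kappa(u)\bar e_n(u)$$

is $n^{-1/2}$ times a $P_u$-martingale with bounded increments. Azuma's inequality gives $E_u\exp(c_1|U|^2)\le C$, with $c_1>0$ and $C$ independent of $n$ and $u$.

On $G_n$ we have $|T_n|^2\ge c_0^2n\kappa^2/2-|U|^2$. With $c_2=c_1c_0^2/4$, it follows that

$$E\big[1_{G_n}e^{-c_1|T_n|^2}L_n(u)\big]\le Ce^{-2c_2n\kappa(u)^2}.$$

Integrating and using (4), we find

$$E\,\Xi_n\le C,\qquad\Xi_n:=1_{G_n}e^{-c_1|T_n|^2}v_n^{-1}\int_Me^{c_2n\kappa^2}L_n\,\omega\,du.\tag{11}$$

On $G_n$ we have $Z_n/v_n\le\Xi_ne^{c_1|T_n|^2}$. Since also $v_n\ge n^{-\lambda}$,

$$R_n^-\le\log^+\Xi_n+c_1|T_n|^2+\log^+Z_n+\lambda(\log n)1_{G_n^c}.\tag{12}$$

The first three terms are bounded in $L^2$, by (11), Azuma's inequality and $EZ_n=1$ respectively. Together with (10), this proves Theorem 2(b).

The same estimate controls $Z_n'$. Since $\kappa=1$ outside $M_0$, on $G_n$ we have $Z_n'/v_n\le\Xi_n\exp(c_1|T_n|^2-c_2n)$. Almost surely, $|T_n|^2=o(n)$ by the ergodic theorem, and eventually $\Xi_n\le n^2$ by the Borel–Cantelli lemma. Hence $Z_n'/v_n\to0$ almost surely.

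### 3.3 Limit laws

**Proof of (a).** Normalized sums of stationary ergodic, square integrable martingale differences are asymptotically normal [4]. This applies to every finite-dimensional orthogonal projection $\Pi\xi_n$. Moreover, $E\|(1-\Pi)\xi_n\|^2_{\mathbb H}=E\|(1-\Pi)D_1\|^2_{\mathbb H}$ can be made small uniformly in $n$. Thus $\xi_n$ converges in law in $\mathbb H$ to a Gaussian field $\xi$.

By (4) and $\min b>0$, the integral in (8) converges along any deterministic sequence of pairs $(\bar b_n,\xi_n)$ that converges uniformly with $\bar b_n\to b$. The extended continuous mapping theorem gives (a), with

$$R=-\log\int\exp\{-s^2b(u)+s\xi(u)\}\,d\mu_\infty.$$

**Proof of (c).** Both bounds follow from (9), (10) and (12). If $\alpha(n)=o(1/\log n)$, the last term of (12) tends to zero in $L^1$. Then $R_n$ is uniformly integrable, and (a) gives $ER_n\to ER$.

**Proof of (b).** Put $\ell_n=\log\log n$. We use two laws of the iterated logarithm for stationary ergodic, square integrable martingale differences. Almost surely,

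- $\|\xi_n\|_{\mathbb H}=O(\sqrt{\ell_n})$, by the law in separable Hilbert spaces [5];
- $\limsup\xi_n(u)/\sqrt{2\ell_n}=\sigma(u)$ for any given $u$, by the scalar law [13].

The first makes the functions $\xi_n/\sqrt{\ell_n}$ equi-Lipschitz. Applying the second on a countable dense set, we get

$$\limsup_{n\to\infty}\max_{u\in M_0}\big\{\xi_n(u)/\sqrt{2\ell_n}-\sigma(u)\big\}\le0.$$

Fix $0<\epsilon<1$. By (7), there is a neighborhood of $\{\kappa=0\}$ on which eventually $(\xi_n^+)^2\le4(1+\epsilon)\bar b_n\ell_n$. On it,

$$-s^2\bar b_n+s\xi_n\le-\epsilon s^2\bar b_n+\frac{1+\epsilon}{1-\epsilon}\,\ell_n.$$

Outside it, the exponent in (8) is eventually at most $-cn$. Now (4) and $Z_n'/v_n\to0$ give $\liminf R_n/\ell_n\ge-(1+\epsilon)/(1-\epsilon)$.

For the opposite inequality, fix $u_0\in\operatorname{supp}\mu$ and put $b_*=b(u_0)$. By the scalar law, (7) and equicontinuity, there is an open neighborhood $O$ of $u_0$ on which, for infinitely many $n$,

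$$\bar b_n\le(1+\epsilon)b_*,\qquad\xi_n\ge2(1-\epsilon)\sqrt{b_*\ell_n}.$$

For such $n$, put $\tau=nb_*/\ell_n$. By (5), the set $\{u\in O;\ 1<\sqrt\tau\kappa(u)<1+\epsilon\}$ has $\omega$-mass at least $cv_\tau\ge cv_n$ when $n$ is large. On this set the exponent in (8) is at least $\{2(1-\epsilon)-(1+\epsilon)^3\}\ell_n$. Letting $\epsilon\to0$ in the two estimates proves $\liminf R_n/\ell_n=-1$.

Finally, the exponent in (8) is almost surely bounded on $\{n\ell_n\kappa^2\le1\}$, a set of mass at least $cv_{n\ell_n}$. Hence $R_n\le\lambda\log\ell_n+O(1)$, and the upper limit is at most $0$. By (a), $R_n/\ell_n\to0$ in probability, hence almost surely along a subsequence. So the upper limit equals $0$.

### 3.4 Generalization error

**Proof of (d).** Now $M_0=M$. Write $\langle\cdot\rangle$ for the posterior average on $M$, and put $s=\sqrt n\kappa$ and $\bar r=Z_{n+1}/Z_n=\langle r_{n+1}\rangle$. Since $E\bar r=1$,

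$$nK(n)=E\Delta_n,\qquad\Delta_n=n(\bar r-1-\log\bar r),\qquad\sqrt n(\bar r-1)=\langle s\,a_{n+1}\rangle.$$

We first show that $\xi_n$ and $a_{n+1}$ are asymptotically independent, by an argument of the type in [6]. A fixed time shift changes $\xi_n$ by $o_P(1)$. For bounded Lipschitz $\Phi$, bounded measurable $\Psi$ and fixed $l$, stationarity therefore gives

$$E[\Phi(\xi_n)\Psi(a_{n+1})]=E\Big[\Phi(\xi_n)\frac1l\sum_{j=1}^l\Psi(a_{n+j})\Big]+o(1).$$

As $l\to\infty$, the average tends to $E\Psi(a_1)$ in $L^1$, uniformly in $n$. So $(\xi_n,a_{n+1})$ converges in law in $\mathbb H\times C(M)$. As in the proof of (a), $\langle s\,a_{n+1}\rangle$ converges in law, and therefore so does $\Delta_n$.

Next we prove uniform integrability. Convexity gives

$$0\le\Delta_n\le C\langle s^2\rangle\,S_{n+1}\|\tilde a_{n+1}\|_\infty^2.$$

Jensen's inequality $c_2\langle s^2\rangle\le\log\langle e^{c_2s^2}\rangle$ and the definition of $\Xi_n$ give

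$$\langle s^2\rangle\le C\big(\log^+\Xi_n+|T_n|^2+R_n^+\big)+n1_{G_n^c}.$$

Under the assumptions of (d), (9) bounds $R_n^+$ in $L^2$. Sums of $n$ bounded, centered stationary variables have fourth moments $O(n^2)$ when $\sum n\alpha(n)<\infty$ [18], so $P(G_n^c)=O(n^{-2})$. Thus $\langle s^2\rangle$ is bounded in $L^2$.

The factors $S_{n+1}\|\tilde a_{n+1}\|_\infty^2$ are identically distributed and square integrable. By the Cauchy–Schwarz inequality, $\Delta_n$ is uniformly integrable, so $nK(n)$ converges. The limit is $\lambda$, because $F(n)/\log n\to\lambda$ by (c). This completes the proof of Theorem 1. ∎

## 4 Resolution of Singularities

Hironaka's theorem cannot be applied to $H$. We apply it instead to averages of $r-1$ over sets on which analyticity is uniform, and then recover divisibility at almost every sample point.

We need an elementary fact. Let $G$ be smooth on $[0,1]^d$, and let $\kappa=u^k$. Then $G/\kappa$ is bounded if and only if

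$$\partial_i^lG=0\ \text{ on }\{u_i=0\}\qquad(1\le i\le d,\ 0\le l<k_i).\tag{13}$$

In that case, Taylor's formula with integral remainder, applied in each variable, shows that $G/\kappa$ is smooth and

$$\|G/\kappa\|_{C^j}\le C\|G\|_{C^{j+|k|}}.\tag{14}$$

**Proof of Lemma 1.** *The ideal.* Choose finite unions of closed cubes $Q,Q'$ with $W\subset\operatorname{int}Q$, $Q\subset\operatorname{int}Q'$ and $Q'\subset W'$. Let

$$\Omega_j=\{(x,y);\ |\partial_w^\beta r(x,y,w)|\le j^{|\beta|+1}\beta!\ \text{ for all }\beta\text{ and all }w\in Q'\}.$$

These sets are measurable, and they cover the sample space by (B.2). For measurable $A\subset\Omega_j$, the function $f_A=E[1_A(r-1)]$ obeys bounds of the same form, so it is analytic near $Q$.

The ring of real analytic germs along a compact semianalytic set is Noetherian [8]. Therefore finitely many $f_{A_1},\dots,f_{A_N}$ generate the ideal of all the $f_A$, over all $j$. With $f=(f_{A_i})$, we get $|f_A|\le C_A|f|$ on $Q$.

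It follows that, for $w\in Q$, $f(w)=0$ exactly when $r(\cdot,w)=1$ almost everywhere. In particular $W_0=W\cap\{f=0\}$. If $f$ vanished on an open set, then for almost every $(x,y)$ we would have $r=1$ on a countable dense subset of it, and hence on $W'$. This would contradict $W_0\ne W$.

*The charts.* Apply resolution of singularities [10][3] near $W$, simultaneously to $|f|^2$ and to the nonzero functions defining $W$. It gives a proper analytic map $\pi$ that is a diffeomorphism outside null sets. In suitable coordinates centered at any point, each of these functions, and the Jacobian of $\pi$, is a unit times a monomial.

Cover $\pi^{-1}(W)$ by finitely many small coordinate cubes centered at its points, and take a smooth partition of unity. Split each cube into orthants. Each open orthant is mapped into $W$ or into its complement. Keep those of the first kind, and identify their closures with $[0,1]^d$. This defines $M$. The density $\omega$ is the product of the partition function, $\varphi\circ\pi$ and the absolute Jacobian.

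The exponents of $|f\circ\pi|^2$ are even, so $|f\circ\pi|\asymp\kappa$ for a monomial $\kappa$. If $\kappa\not\equiv1$, the center of the chart is mapped into $W_0$. Taking the charts small therefore gives the last assertion of the lemma.

*Divisibility.* Every $f_A\circ\pi$ satisfies (13). Fix $i$, an order $l<k_i$, and a rational point $u$ of the face $\{u_i=0\}$. Differentiation under the integral gives

$$E\big[1_A\,\partial_i^l(r\circ\pi-1)(u)\big]=0\qquad\text{for all }j\text{ and all measurable }A\subset\Omega_j.$$

Hence this derivative vanishes almost everywhere. There are only countably many such conditions. By continuity, $r\circ\pi-1$ satisfies (13) for almost every $(x,y)$. We set $a=0$ on the exceptional null set.

Now (14) and the bounds defining $\Omega_j$ give (i). Finally, $f\circ\pi=\kappa e$ and $|f\circ\pi|\asymp\kappa$, so the continuous function $|e|$ is bounded away from zero. This is (ii). ∎

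**Proof of Theorem 2.** The volume estimate in (a) follows from (5). Consider a second process whose input law has the same null sets, and let $f'$ be its map. Condition (13) holds for $r\circ\pi-1$ almost everywhere under either law, so $f'\circ\pi$ satisfies it too. Thus $|f'|\le C|f|$ almost everywhere for the prior. By symmetry, the constants coincide.

Part (b) was proved in Section 3.2. For (c), (6) gives $H\circ\pi=\kappa^2b\asymp\kappa^2$ on $M_0$. On the other cubes $H\circ\pi$ is bounded below, by Pinsker's inequality $H\ge2|f|^2/N$. So $\{H\le t\}$ has prior mass of order $t^\lambda(\log\frac1t)^{m-1}$, and integration by parts finishes the proof. ∎

**Example 1.** Let $Y_t=\psi(X_t,w)+\varepsilon_t$, with standard normal noise and a tanh network $\psi$ of any depth. Suppose the inputs have all moments. Since $\psi$ is bounded, the first form of (B.3) holds with $V=W$:

$$S\le e^{C|\varepsilon|},\qquad|\partial^\beta\log r|\le C_\beta(1+|x|)^{|\beta|}(1+|\varepsilon|).$$

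In particular, take $\psi=w_1\tanh(w_2x)+w_3\tanh(w_4x)$, with $w^*=0$ interior to $W$ and $\varphi(0)>0$. For compactly supported input densities, $\lambda=2/3$ and $m=1$ [15]. Here (13) consists of analytic equations in $(x,y)$, which hold everywhere once they hold on a set of positive Lebesgue measure. The proof of Theorem 2(a) therefore gives the same constants for every input density.

For the autoregression $X_t=Y_{t-1}$, we obtain

$$F(n)=\tfrac23\log n+\text{const.}+o(1),\qquad nK(n)\to\tfrac23.$$

In this case $H$ is not analytic. The Taylor series of $E\tanh^2(w_2X_1)$ at $0$ diverges because of the growth of the Gaussian moments.

**Example 2.** Consider normal mixtures with a known common covariance, means in a cube, and weights in the closed simplex. Then $|\partial^\beta r|\le C_\beta e^{C|y|}$ and $\log(1/r)\le C(1+|y|)$. The second form of (B.3) holds for all true and fitted numbers of components. Watanabe treats a normal mixture by a separate argument in [16, §7.8].

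**Example 3.** Consider a stationary Gaussian ARMA process with unit noise variance, fitted with possibly larger orders, where $W$ lies in the invertibility region. Let $X_t$ be the entire past. The predictor is $\sum_jc_j(w)Y_{t-j}$, with coefficients that decay geometrically on a complex neighborhood of $W$. This gives (B.2) on the set of pasts with subexponential growth.

Shrinking $V$ makes $\sum_j\sup_V|c_j(w)-c_j(w^*)|$ arbitrarily small. Then $S$ is square integrable, and the derivative envelopes of $\log r$ have all moments. So (B.3) holds, and Theorem 1(a) and (b) apply at pole-zero cancellations.

## 5 Conclusion

For realizable machines, ergodicity, pointwise analyticity and moments of derivatives determine the random stochastic complexity both in law and almost surely. Its expectation obeys Watanabe's formula under the optimal mixing rate $O(1/\log n)$. We have not treated unrealizable distributions, and we do not claim that the conditions in Theorem 1(d) are optimal.

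## Appendix

We prove Theorem 3. In both examples $W=[-1,1]$, the prior is uniform, and $w^*=0$. The noise $\varepsilon_t$ is independent standard normal, independent of the inputs.

**Proof of (a).** Choose increasing integers $n_j\ge3$, for $j\ge1$, with

$$\gamma_{2n_j}\log n_j\ge4^j,\qquad\gamma_{2n_{j+1}}\le1/\log n_j.$$

Put $p_j=2^{-j-1}\gamma_{2n_j}$. Independently for all times and all $j$, place a mark of type $j$ with probability $p_j/(2n_j)$. Let $X_t=0$ if, for some $j$, there is a mark of type $j$ in $(t-2n_j,t]$. Otherwise let $X_t=1$.

The data are a factor of an independent sequence, hence ergodic, and $P(X_t=1)\ge1/2$. The machine $Y_t=wX_t+\varepsilon_t$ satisfies (B.1)–(B.3), with $\lambda=1/2$ and $m=1$.

Marks at times $t\le0$ affect $(X_t)_{t\ge n}$ with probability at most $\sum_{2n_j>n}p_j$. Therefore

$$\alpha(n)\le2\sum_{2n_j>n}p_j\le\gamma_n.$$

The same bound gives $\alpha(n)\le1/\log n_j$ for $n\ge2n_j$. By (3), $F(n)-\frac12\log n$ is bounded along $n=n_j^2$.

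On the other hand, Jensen's inequality conditional on the inputs gives

$$F(n)\le\tfrac12E\log(1+X_1+\dots+X_n)+C.$$

A mark of type $j$ in $(-n_j,0]$ occurs with probability at least $p_j/4$, and forces $X_1=\dots=X_{n_j}=0$. Hence

$$F(n_j)-\tfrac12\log n_j\le C-\tfrac18p_j\log n_j\to-\infty.$$

No constants in (1) fit both subsequences.

**Proof of (b).** Choose an irrational $\nu\in(2j,2j+1)$ and put $l=2j+2$. Let the inputs be independent, with $P(X_t=2^i)$ proportional to $2^{-i\nu}$ for $i\ge0$. The machine is $Y_t=\sin^l(wX_t)+\varepsilon_t$. Since $EX_1^{2j}<\infty$, the first form of (B.3) holds for $|\beta|\le j$.

We have $H(w)\le E\min(1,|wX_1|^{2l})\le C|w|^\nu$. By Jensen's inequality,

$$F(n)\le-\log\int e^{-nH}\varphi\,dw\le\nu^{-1}\log n+C.$$

For the lower bound, fix $0<\theta<1/\nu$ and put $c_*=\sin^l(1/2)$. For each $i$ with $2^i\le n^\theta$, let $N_i$ count the samples with input $2^i$, and let $B_i$ be the sum of their outputs. Then $EN_i\ge cn^{1-\theta\nu}$. By Chebyshev's inequality, the event

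$$G=\{N_i\ge EN_i/2\text{ and }B_i\le c_*N_i/2\text{ for all these }i\}$$

has probability tending to one.

If $|w|\ge n^{-\theta}$, one of these $i$ satisfies $1/2<2^i|w|\le1$. Under the parameter $w$, the outputs at that input have mean at least $c_*$. The Gaussian tail bound then shows that $G$ has probability at most $\exp(-cn^{1-\theta\nu})$ under $w$. Integrating over $w$ gives $E[1_GZ_n]\le Cn^{-\theta}$. Since $EZ_n=1$ and

$$\log Z_n\le-\theta(\log n)1_G+\log^+(n^\theta1_GZ_n)+\log^+Z_n,$$

we obtain $F(n)\ge\theta P(G)\log n-C$. Letting $\theta\uparrow1/\nu$ shows that $F(n)/\log n\to1/\nu$. ∎

## References

[1] Arnold, V.I., Gusein-Zade, S.M., Varchenko, A.N. (1988) *Singularities of Differentiable Maps, Vol. II.* Birkhäuser.

[2] Bhattacharya, A., Pati, D., Plummer, S. (2020) Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

[3] Bierstone, E., Milman, P.D. (1997) Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. *Invent. Math.*, **128**, pp.207-302.

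[4] Billingsley, P. (1961) The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, **12**, pp.788-792.

[5] Cuny, C. (2015) A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli*, **21**, pp.374-400.

[6] Eagleson, G.K. (1976) Some simple conditions for limit theorems to be mixing. *Theory Probab. Appl.*, **21**.

[7] Elliott, C., Urdshals, E., Quarel, D., Farrugia-Roberts, M., Murfet, D. (2026) Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524.

[8] Frisch, J. (1967) Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, **4**, pp.118-138.

[9] Gassiat, E., van Handel, R. (2013) Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, **59**, pp.1115-1128.

[10] Hironaka, H. (1964) Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Annals of Math.*, **79**, pp.109-326.

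[11] Lin, S. (2017) Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *J. Algebraic Statistics*, **8**.

[12] Schwartz, L. (1965) On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, **4**, pp.10-26.

[13] Stout, W.F. (1970) The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.*, **41**, pp.2158-2160.

[14] Wang, C., Yang, Y. (2026) PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

[15] Watanabe, S. (2000) Algebraic analysis for non-regular learning machines. *Advances in Neural Information Processing Systems*, **12**, pp.356-362.

[16] Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

[17] Watanabe, S. (2018) *Mathematical Theory of Bayesian Statistics.* CRC Press.

[18] Yokoyama, R. (1980) Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete*, **52**, pp.45-57.
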